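# A short proof of a strongly Fully Polynomial Time Approximation Scheme for flow-time on two capacitated parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimisation of the total flow-time of $n$ jobs on two identical machines, one of which closes at a given time. Kacem, Lanuel and Sahnoune (2011) gave a Fully Polynomial Time Approximation Scheme (FPTAS) for this problem that runs in $O(n^3/\varepsilon^2)$ time. We give a short proof of their theorem. Each state of the dynamic program is valued by the cost of a complete schedule, in which the undecided jobs stay on the unrestricted machine. The usual knapsack argument then applies, and it gives the running time $O(n^2/\varepsilon)$ for $0<\varepsilon\le 1$. The same argument covers the original algorithm with its original parameters.

**Keywords:** scheduling; approximation; FPTAS; flow-time; availability constraint; half-product.

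## 1 Introduction

Maintenance and prior commitments often limit the time during which a machine can be used. This paper concerns a basic model of this kind. There are two identical machines, the first of which closes at time $T_1$, and the total flow-time is to be minimised.

Lee and Liman (1993) gave a heuristic for this problem with relative error at most $1/2$, and Liao et al. (2009) solved it by branch-and-bound. The framework of Woeginger (2000) yields an FPTAS that is not strongly polynomial. Kacem et al. (2011) obtained a strongly polynomial one, with running time $O(n^3/\varepsilon^2)$, and Kacem et al. (2017) extended the existence result to weighted jobs.

The proof of Kacem et al. (2011) has to manage a conflict. A smaller load on the first machine is good for feasibility, but it delays the jobs placed later on the second machine. Their algorithm therefore trims both the load and the cost. Their analysis follows the drift of the load, converts it into an error in the cost, and estimates the resulting triple sum. We remove the conflict by counting the delay in advance. A smaller load is then never a disadvantage, so only the cost is trimmed and no drift has to be followed.

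The tools are known. The trimming of a dynamic program goes back to Ibarra and Kim (1975) and Sahni (1976). Identity (2) below says that the objective is a constant plus a *half-product* in the sense of Badics and Boros (1998). This form is known for two unrestricted machines (Jurisch et al., 1997). Our trimming rule is essentially the one that Erel and Ghosh (2008) use for unconstrained half-products. Kellerer and Strusevich (2013) give schemes, quadratic in $n$, for positive convex half-products under a knapsack constraint. Our contribution is a direct proof from this point of view for the capacitated problem, which also covers the algorithm of Kacem et al. (2011). The only outside result used to prove the theorem is Smith's rule.

An FPTAS finds, for every $\varepsilon>0$, a feasible solution of cost at most $1+\varepsilon$ times the optimum, in time polynomial in $1/\varepsilon$ and the input size. It is strongly polynomial if its number of arithmetic operations is bounded by a polynomial in $n$ and $1/\varepsilon$ alone. As usual, running times are stated for $\varepsilon\le1$. For larger $\varepsilon$, the sorting time $O(n\log n)$ must be added.

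Section 2 states the problem and two properties of its objective. Section 3 gives the dynamic program, Section 4 the FPTAS and its proof, and Section 5 some closing remarks.

## 2 Flow-time on two capacitated parallel machines

Jobs $1,\dots,n$ are ready at time $0$ and must be processed without preemption on machines $M_1$ and $M_2$. Each machine handles one job at a time, and $M_1$ must finish by time $T_1$. We minimise the sum of the completion times. The data are non-negative integers, and the processing times are sorted so that $p_1\le\dots\le p_n$. We assume $p_n>0$ and $T_1>0$, since the problem is otherwise trivial. Let $P_k=p_1+\dots+p_k$, with $P_0=0$.

A set $A$ of jobs has *load* $p(A)=\sum_{j\in A}p_j$, and it is *feasible* if $p(A)\le T_1$. Its schedule places $A$ on $M_1$ and **all** other jobs on $M_2$, in index order and without idle time. Let $F(A)$ be the total flow-time of this schedule.

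On one machine, processing the jobs shortest first and without idle time minimises the total flow-time (Smith, 1956). Hence the optimum $F^*$ is the least value of $F$ over the feasible sets. Put
$$H=F(\emptyset)=P_1+\dots+P_n .$$

**Proposition 1:** *Every set $A$ of jobs satisfies*
$$H/2\le F(A)\le H. \tag{1}$$
*For $1\le k\le n$, let $c_k=P_{k-1}+(n-k)p_k$. If $A\subseteq\{1,\dots,k-1\}$, then*
$$F(A\cup\{k\})=F(A)+2p(A)-c_k. \tag{2}$$

**Proof:** Job $k$ waits only for jobs of smaller index, so it ends by time $P_k$. Any $k$ jobs require at least $P_k$ units of work, so on two machines the $k$th smallest completion time is at least $P_k/2$. Summing over $k$ gives (1).

Moving job $k$ from $M_2$ to $M_1$ changes its starting time from $P_{k-1}-p(A)$ to $p(A)$. It also advances each of the jobs $k+1,\dots,n$ by $p_k$, and it affects no other job. This gives (2). $\square$

What matters in (2) is that the change in cost depends on $A$ only through its load, and increases with it.

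## 3 Dynamic programming algorithm

We start with every job on $M_2$ and decide, for $k=1,\dots,n$, whether to move job $k$ to $M_1$. A state at iteration $k$ is a feasible set $A\subseteq\{1,\dots,k\}$.

**Algorithm $D$**

(i) Set $U_0:=\{\emptyset\}$.

(ii) For $k=1,\dots,n$, form the candidates
$$V_k:=U_{k-1}\cup\{A\cup\{k\} : A\in U_{k-1},\ p(A)+p_k\le T_1\},$$
and select a subfamily $U_k\subseteq V_k$.

(iii) Return a set of $U_n$ that minimises $F$.

A state is stored as the pair $[p(A),F(A)]$, with a pointer to its predecessor so that the final set can be recovered. By (2), each candidate is computed in constant time. With $U_k=V_k$, the algorithm generates every feasible set and is exact.

## 4 FPTAS

### 4.1 Description

Given $\varepsilon>0$, let
$$\delta=\frac{\varepsilon H}{2n}.$$

**Algorithm $D_\varepsilon$:** Run Algorithm $D$. In step (ii), group the candidates by the value of $\lfloor F(A)/\delta\rfloor$, and keep one candidate of least load from each group.

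The algorithm of Kacem et al. (2011) differs only in its groups. In our notation it reads as follows.

**Algorithm $B'_\varepsilon$:** Let $q=\lceil 4n/\varepsilon\rceil$ and run Algorithm $D$. At iteration $k$, represent a candidate $A$ by the point $(t,f)$, where $t=p(A)$ and $f$ is the sum of the completion times of jobs $1,\dots,k$ only. These points lie in the rectangle $[0,\min\{T_1,P_k\}]\times[0,H]$. Cut each side into $q$ equal parts, and keep one candidate of least load from each occupied cell, breaking ties by least $f$.

Part (a) of the theorem gives the strongly polynomial FPTAS, with a better running time. Part (b) is the exact statement of Theorem 2 of Kacem et al. (2011).

**Theorem 2:**

(a) *Algorithm $D_\varepsilon$ is an FPTAS with running time $O(n^2/\varepsilon)$.*

(b) *Algorithm $B'_\varepsilon$ is an FPTAS with running time $O(n^3/\varepsilon^2)$.*

### 4.2 Proof of the theorem

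We bound the running time first and the error second.

**Lemma 3:** *Algorithms $D_\varepsilon$ and $B'_\varepsilon$ run in $O(n^2/\varepsilon)$ and $O(n^3/\varepsilon^2)$ time, respectively.*

**Proof:** Sorting takes $O(n\log n)$ time. With one array entry per group, each of the $n$ iterations takes time proportional to the number of groups. This number is at most $2n/\varepsilon+1$ for $D_\varepsilon$, because $0\le F\le H$, and it is $q^2$ for $B'_\varepsilon$. All stored loads and costs are integers in $[0,H]$, so they have polynomial size. $\square$

Here an integer part counts as one operation. If binary search is used instead, $D_\varepsilon$ loses a factor $O(\log(2n/\varepsilon))$ and remains within $O(n^3/\varepsilon^2)$.

**Lemma 4:** *Suppose that, in Algorithm $D$, for every $k$ and every $C\in V_k$ there is a set $C'\in U_k$ with*
$$p(C')\le p(C)\quad\text{and}\quad F(C')\le F(C)+\delta. \tag{3}$$
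*Then the algorithm returns a feasible set of cost at most $(1+\varepsilon)F^*$.*

**Proof:** Let $X$ be an optimal feasible set, and let $X_k=X\cap\{1,\dots,k\}$. We show by induction that $U_k$ contains a set $A_k$ with
$$p(A_k)\le p(X_k)\quad\text{and}\quad F(A_k)\le F(X_k)+k\delta. \tag{4}$$
For $k=0$, take $A_0=\emptyset$. For $k\ge1$, by (3) it suffices to find a candidate $C\in V_k$ with $p(C)\le p(X_k)$ and $F(C)\le F(X_k)+(k-1)\delta$.

If $k\notin X$, take $C=A_{k-1}$. If $k\in X$, take $C=A_{k-1}\cup\{k\}$. This is a candidate because $p(C)\le p(X_k)\le T_1$. Applying (2) to $A_{k-1}$ and to $X_{k-1}$ gives
$$F(C)-F(X_k)=F(A_{k-1})-F(X_{k-1})+2\bigl(p(A_{k-1})-p(X_{k-1})\bigr)\le(k-1)\delta .$$
This proves (4). Every state is feasible, and by (1) the returned one costs at most
$$F(A_n)\le F^*+n\delta=F^*+\varepsilon H/2\le(1+\varepsilon)F^*. \qquad\square$$

In $D_\varepsilon$, the values of $F$ within a group differ by less than $\delta$, and a candidate of least load is kept. Thus (3) holds, which proves part (a).

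For part (b), let $A$ be a candidate at iteration $k$, with point $(t,f)$. In its schedule, each job $j>k$ ends at time $P_j-t$. Therefore
$$F(A)=f-(n-k)t+\sum_{j>k}P_j .$$
In particular $F(A)=f$ when $k=n$, so step (iii) agrees with the original final step, which minimises $f$. Since $(n-k)P_k\le\sum_{j>k}P_j\le H$, the values of $F$ within a cell differ by at most
$$\frac Hq+(n-k)\frac{P_k}{q}\le\frac{2H}{q}\le\delta .$$
Thus (3) holds again, and Theorem 2 is proved. $\square$

## 5 Conclusion

Once each state is valued by a complete schedule, the theorem of Kacem et al. (2011) follows from one identity and one induction. One of the two trimming grids becomes unnecessary, which saves a factor $n/\varepsilon$ in the running time.

The proof of part (a) also applies to the weighted problem of Kacem et al. (2017), with positive integer weights $w_j$. Index the jobs by non-decreasing $p_j/w_j$, which is an optimal order on each machine (Smith, 1956). Let $F$ be the weighted sum of completion times, and let $H=F(\emptyset)$. The upper bound in (1) is proved as before. The lower bound follows from the theorem of Eastman et al. (1964) that every schedule on two identical machines costs at least $H/2+\frac14\sum_j w_jp_j$. Identity (2) becomes
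$$F(A\cup\{k\})=F(A)+2w_k\,p(A)-w_kP_{k-1}-p_k\sum_{j>k}w_j .$$
The coefficient of $p(A)$ is still non-negative, which is all that Lemma 4 needs from it. Hence $D_\varepsilon$ is an FPTAS with running time $O(n^2/\varepsilon)$ in this case too.
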